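# The Exact Leading Constant of High-Confidence Minimax Regret in Bandits with Heterogeneous Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the smallest pseudo-regret that can be guaranteed with probability $1-\delta$ in a Gaussian bandit with unequal variances and means in $[0,1]$. Fix $K\ge2$ and positive variances $\sigma_1^2,\dots,\sigma_K^2$, and let $\delta\to0$ with $\log(1/\delta)=o(T)$. For policies that know the horizon $T$ and $\delta$, the minimax value is $(Q(\sigma)+o(1))\sqrt{2T\log(1/\delta)}$, where

$$Q(\sigma)=\max_{p}\ \sum_{j=1}^K\sqrt{\sigma_j^2p_j(1-p_j)^2+p_j^2\sum_{i\ne j}\sigma_i^2p_i}$$

and $p$ ranges over probability vectors. The upper bound extends to sub-Gaussian rewards with these variances, and it can be attained without knowing the variances. We also show that unequal variances change the form of optimal policies. If there are two disjoint pairs of arms with unequal variances within each pair, no policy that ranks arms by indices computed from their own rewards attains $Q(\sigma)$.

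## 1 Introduction

In a stochastic multi-armed bandit, a learner makes $T$ successive choices among $K$ reward distributions. Each choice costs the gap between the best mean and the chosen mean. When some arms are noisier than others, the achievable total cost depends on the whole profile of variances.

The paper *Tight Regret Bounds in Multi-Armed Bandits with Heterogeneous Variances*, cited below as [TRB], summarizes this profile by $V=\sum_i\sigma_i^2$. It states upper and lower bounds of order $\sqrt{TV}$ on the expected regret, with unspecified constants, and an upper bound with an extra logarithmic factor when the variances are unknown. Both of its algorithms give each arm an index and pull the arm whose index is largest.

We ask how far a guarantee of this kind can be improved. Which function of the variances determines the leading term? Does the learner need to know them? Can a sufficiently well-tuned index be optimal? We study these questions for guarantees that hold with high probability.

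**Our Contribution.** All our results concern fixed $K\ge2$, fixed positive variances, means in $[0,1]$, and policies that know $T$ and $\delta$. They hold in the limit $\delta\to0$ with $\log(1/\delta)=o(T)$.

- On Gaussian instances, no policy guarantees pseudo-regret $r\sqrt{2T\log(1/\delta)}$ with probability $1-\delta$ for any $r<Q(\sigma)$ (Theorem 3).
- An explicit algorithm matches this lower bound for sub-Gaussian rewards (Theorem 1). The same leading term is achievable with unknown variances (Theorem 2).
- If the arms contain two disjoint pairs with unequal variances within each pair, all index policies stay a positive distance above $Q(\sigma)$ (Theorem 4). An index may use the arm's own rewards, $T$, $\delta$ and all the variances, but not the current round or other arms' rewards. The profile $(1,1,2,2)$ is an example.

The constant is not a function of $V$ alone. It satisfies $V/2\le Q(\sigma)^2\le V-\min_i\sigma_i^2$, and both bounds are attained (Proposition 7).

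**Related Works** MOSS (Audibert & Bubeck, 2009) has expected regret $O(\sqrt{KT})$ for bounded rewards. Audibert et al. (2009) developed confidence bounds based on empirical variances. [TRB] combines these two lines of work, and our proofs do not use its results.

Lower bounds on regret quantiles appear in Gerchinovitz & Lattimore (2016) and Lattimore & Szepesvári (2020, Chapter 17). Simchi-Levi et al. (2023) study the optimal order of the regret tail. For two unit-variance Gaussian arms, Bongole et al. (2025, 2026) prove the quantile lower bound $\sqrt{(T/2)\log(1/(4\delta(1-\delta)))}$. In our limit, Theorem 3 is larger by a factor of two in that case. To our knowledge, the exact constant for unequal variances has not been determined before.

Our lower bound lets the learner know the final empirical means in advance. Komiyama et al. (2022) use such an oracle in fixed-budget best-arm identification. They leave open whether its rate is attainable there, and characterize the optimal rate through a game played in batches. We borrow both the oracle viewpoint and the reduction to batches. The oracle problem is also a version of the constrained decision-estimation coefficient of Foster et al. (2023). For regret with unequal variances, we solve this problem and prove that an online policy attains its value. The algorithm additionally uses successive elimination (Even-Dar et al., 2006) and a soft-maximum potential, as in potential-based approachability (Cesa-Bianchi & Lugosi, 2006).

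## 2 Preliminary

Arm $i$ gives independent rewards from a fixed distribution with mean $\mu_i\in[0,1]$. If it is pulled $N_i$ times, the pseudo-regret is the random variable

$$R_T=\sum_i\Delta_iN_i,\qquad \Delta_i=\max_j\mu_j-\mu_i.$$

Write $v_i=\sigma_i^2>0$ and $V=\sum_iv_i$. Let $\mathcal G(\sigma)$ be the class of Gaussian instances with these variances. For $B\ge\sigma_{\max}$, let $\mathcal S(\sigma,B)$ be the class in which arm $i$ has variance at most $v_i$ and $B$-sub-Gaussian noise. This class contains $\mathcal G(\sigma)$. For $B\ge1/2$ it also contains all $[0,1]$-valued instances with these variance bounds. No algorithm below uses $B$.

Put

$$L=\log(1/\delta),\qquad a=\sqrt{2L/T}.$$

Limits are taken along an arbitrary sequence of pairs $(T,\delta)$ with $L\to\infty$ and $L/T\to0$, while $K,\sigma,B$ stay fixed. *Eventually* means for all but finitely many terms of this sequence. A policy is *$r$-safe* if

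$$\mathbb P\big(R_T>r\sqrt{2TL}\big)\le\delta\quad\text{on every instance in }\mathcal G(\sigma).$$

We measure rewards in units of $a$ and pull counts in units of $T$. The unit of regret is then $aT=\sqrt{2TL}$.

Let $\Sigma$ be the probability simplex and $\Sigma_\le=\{n\ge0:\sum_in_i\le1\}$. For $n\in\Sigma_\le$ with $n_j>0$, define $f_j(n)\ge0$ by

$$f_j(n)^2=\frac{v_j(1-n_j)^2}{n_j}+\sum_{i\ne j}v_in_i=\frac{v_j}{n_j}-2v_j+w,\qquad w=v\cdot n. \tag{1}$$

By the Cauchy–Schwarz inequality,

$$f_j(n)=\max\Big\{u_j-n\cdot u:\ \sum_i n_iu_i^2/v_i\le1\Big\}. \tag{2}$$

Thus $f_j(n)$ is the width of a confidence bound for the regret of allocation $n$ against arm $j$. Where $f_j>0$, its derivatives are

$$\partial_if_j=\frac{v_i}{2f_j}\Big(1-\frac{\mathbf 1\{i=j\}}{n_j^2}\Big). \tag{3}$$

Finally, let $\Phi(n)=\sum_{j:n_j>0}n_jf_j(n)$. This function is continuous on $\Sigma_\le$, and $Q=Q(\sigma)=\max_\Sigma\Phi$. The constant $Q$ is nondecreasing in each $\sigma_i$ and homogeneous of degree one in $\sigma$.

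## 3 Main Results

### 3.1 Minimax Regret with Known Variances

With equal variances, $w$ is constant on $\Sigma$, so $f_j$ depends only on $n_j$. With unequal variances, the width for arm $j$ also depends on how the remaining pulls are divided among the other arms. Pulling one arm moves the other arms' bounds at different speeds.

Algorithm 1 compensates for this in two ways. It shrinks its confidence radius $z$ when an empirical mean moves, because such a movement reveals some of the noise. It also chooses arms by comparing their pull counts with a soft-maximum distribution.

---

**Algorithm 1** Coupled confidence bounds

**Input:** $T,\delta,\sigma$, and parameters $0<h\le\gamma\le1/K$ such that $1/\gamma$ and $\gamma/h$ are integers.

1. Set $b=2\sigma_{\max}\sqrt{2\gamma TL}$. Make $\gamma T$ sweeps, pulling each active arm once per sweep. After each sweep, remove every arm whose reward sum is more than $2b$ below the largest active sum.
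2. Let $A$ be the set of surviving arms. If $|A|=1$, play that arm to the end. Otherwise set $z=1+2\gamma$. For $j\in A$, set $n_j=\gamma$ and let $m_j$ be its empirical mean divided by $a$. Set $n_j=0$ outside $A$.
3. While $\tau:=\sum_jn_j<1$ and $z>0$:
   - For $j\in A$, compute
   $$I_j=m_j+zf_j(n),\qquad \pi_j=\tau\,\frac{e^{I_j/\gamma}}{\sum_{k\in A}e^{I_k/\gamma}},\qquad s_j=\frac1{f_j(n)}\Big(\frac1{n_j}-\frac1{\pi_j}\Big).$$
   - Pull an arm $i\in\arg\max_{j\in A}s_j$ for $hT$ rounds. Let $y$ be the average of these rewards divided by $a$.
   - Compute
   $$x=\frac{h(y-m_i)}{n_i+h},\qquad \zeta=\min\Big\{\frac{n_i^2x^2}{2hv_iz},\ h^{1/4}\Big\}.$$
   - Update $(n_i,m_i,z)\leftarrow(n_i+h,\ m_i+x,\ z-\zeta)$.

The run is cut after $T$ pulls in total. If $z$ becomes nonpositive, the remaining pulls are arbitrary.

---

We treat $hT$ as an integer. Otherwise, run the algorithm with $T$ rounded up to a multiple of $1/h$ and stop early. Since pseudo-regret is nondecreasing in time, this changes the bound by a factor $1+o(1)$.

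**Theorem 1 (Known variances).** *For every $\sigma$ and $\varepsilon>0$ there are $\gamma,h$, depending only on $\sigma$ and $\varepsilon$, such that for every $B\ge\sigma_{\max}$, Algorithm 1 satisfies*

$$\sup_{\mathcal S(\sigma,B)}\mathbb P\Big(R_T>(1+\varepsilon)Q(\sigma)\sqrt{2TL}\Big)=o(\delta).$$

**Proof sketch.** The number of blocks does not grow with $T$. Outside an event of probability $o(\delta)$, the vector of normalized block noises therefore has length at most $1+\gamma$. The rest of the argument is deterministic.

Let $\Psi$ be a soft maximum, and consider the potential $F=\tau\Psi(I)-n\cdot I+Qz$. It starts close to $Q$, and its final value bounds the regret. A rise in an empirical mean can increase $F$, while the decrease of $z$ and the increase of $n_i$ offset this. For the arm maximizing $s_i$, the inequality of arithmetic and geometric means shows that the offset suffices, up to small errors. Appendix B gives the full proof.

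### 3.2 Minimax Regret when the Variances are Unknown

At confidence $1-\delta$, estimating a variance to fixed relative accuracy takes $O(L)$ samples. This cost is negligible compared with $\sqrt{TL}$.

**Theorem 2 (Unknown variances).** *For every $\varepsilon>0$ there is a policy that uses only $K,T,\delta,\varepsilon$ and has the following property. For every fixed $\sigma$ and $B\ge\sigma_{\max}$, eventually*

$$\mathbb P\Big(R_T>(1+\varepsilon)Q(\sigma)\sqrt{2TL}\Big)\le\delta$$

*on all instances in $\mathcal S(\sigma,B)$ whose variances equal $\sigma_1^2,\dots,\sigma_K^2$.*

The policy rounds preliminary variance estimates upward and passes them to Algorithm 1. The proof is in Appendix C.

## 4 Lower Bounds

**Theorem 3 (All policies).** *If $r<Q(\sigma)$, then eventually no policy is $r$-safe, even if it is randomized and knows $\sigma$.*

Together with Theorem 1, this shows that the minimax $(1-\delta)$-quantile of $R_T$ is $(Q(\sigma)+o(1))\sqrt{2TL}$, over both $\mathcal G(\sigma)$ and $\mathcal S(\sigma,B)$.

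An *index policy* gives each arm a value in $[-\infty,\infty]$ that is a function of that arm's observed reward sequence and an independent private random seed. It pulls an arm of largest value and breaks ties in a fixed order. The functions may differ between arms and may depend arbitrarily on $T$, $\delta$ and the entire vector $\sigma$. With fixed tie-breaking, this class includes fixed-horizon UCB, MOSS and both algorithms of [TRB].

**Theorem 4 (Index policies).** *Suppose there are two disjoint pairs of arms such that the variances within each pair are different. Then there is $c=c(\sigma)>0$ such that eventually no index policy is $(Q(\sigma)+c)$-safe.*

Both theorems rest on two lemmas, proved in Appendix D. For $n\in\Sigma$ and $m\in\mathbb R^K$, put

$$g_j(n,m)=m_j-n\cdot m+f_j(n),\qquad G(n,m)=\max_jg_j(n,m),$$

with $G=+\infty$ if some $n_j=0$. The function $G$ is continuous as a map into $(-\infty,\infty]$. Let $\mathbb P_m$ refer to the Gaussian instance with means $\frac12+am_i$, which eventually belongs to $\mathcal G(\sigma)$. Write $\hat n=(N_1,\dots,N_K)/T$.

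**Lemma 5 (Allocations of safe policies).** *For any sequence of $r$-safe policies, any fixed $m\in\mathbb R^K$ and any $r'>r$,*

$$\mathbb P_m\big(G(\hat n,m)\ge r'\big)\to0.$$

**Lemma 6 (Least favorable means).** *Let $p$ maximize $\Phi$ on $\Sigma$. Then all coordinates of $p$ are positive. For $m^\star=-f(p)$, we have $g_j(p,m^\star)=Q$ for every $j$, and*

$$G(n,m^\star)>Q\qquad\text{for all }n\in\Sigma\setminus\{p\}.$$

The reference instance thus lowers each arm's mean by its own confidence width.

**Proof of Theorem 3.** Suppose $r$-safe policies exist along a subsequence. Lemma 5 with $m=m^\star$ and $r'=Q$ says that the event $G(\hat n,m^\star)\ge Q$ has probability tending to zero. By Lemma 6, this event always occurs. $\square$

For Theorem 4, we perturb $m^\star$ while leaving the means of two arms unchanged. The perturbation forces any nearly optimal policy to pull one of these two arms more often and the other less often. An index policy cannot do this. Appendix D gives the construction.

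### 4.1 Values of the Constant

**Proposition 7.** *For every profile of positive variances,*

$$\max\Big\{\frac V2,\ V\Big(1-\frac{v_{\max}}V\Big)^2\Big\}\le Q^2\le V-v_{\min}.$$

*For equal variances, $Q^2=(K-1)v_1$. For two arms,*

$$Q^2=4\max_{0\le q\le1}q(1-q)\big((1-q)v_1+qv_2\big).$$

**Proof.** For positive $n\in\Sigma$, Jensen's inequality and (1) give

$$\Phi(n)^2\le\sum_jn_jf_j(n)^2=V-w\le V-v_{\min}.$$

For equal variances, the uniform vector attains this bound. The choice $n=v/V$ gives $f_j\ge\sqrt V(1-v_{\max}/V)$ for every $j$, which proves the second lower bound. For $K=2$, the two summands of $\Phi(q,1-q)$ coincide, and the stated formula follows.

For the first lower bound, the identity above gives $\max_jf_j^2\ge V-w$. Some $j$ has $n_j\le1/2$, and then $f_j^2\ge w$ by (1). Hence $G(n,0)\ge\sqrt{V/2}$ on $\Sigma$. By Lemma 5, no sequence of policies is $r$-safe for $r<\sqrt{V/2}$. Theorem 1 now implies $Q\ge\sqrt{V/2}$. $\square$

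The optimal coefficient of $\sqrt{TV\log(1/\delta)}$ therefore lies in $[1,\sqrt2)$. It equals $1$ for two equally noisy arms and tends to $\sqrt{32/27}$ for two arms with $v_2/v_1\to0$. It tends to $\sqrt2$ as $v_{\max}/V\to0$.

## 5 Conclusion

For a fixed profile of positive variances, the leading term of the high-confidence minimax pseudo-regret is $Q(\sigma)\sqrt{2T\log(1/\delta)}$, whether or not the variances are known. For the profiles in Theorem 4, reaching it requires a rule that couples the arms.

Our results are asymptotic. We give no rate for the lower-order terms and no numerical value for $c(\sigma)$. We also do not determine the exact constant for expected regret, or whether index policies are optimal for the profiles outside Theorem 4.

## A Key Lemmas

For a positive vector $n\in\Sigma_\le$, write $U=\sum_jn_j/f_j(n)$. Equations (1) and (3) give

$$2\,\partial_i\Phi=2f_i+v_iU-\frac{v_i}{n_if_i}=f_i+\frac w{f_i}+v_i\Big(U-\frac2{f_i}\Big). \tag{4}$$

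**Lemma 8 (Maximizers of $\Phi$).** *We have $\Phi\le Q$ on all of $\Sigma_\le$. Every maximizer $p$ has positive coordinates, belongs to $\Sigma$, and satisfies $\partial_1\Phi(p)=\dots=\partial_K\Phi(p)$.*

**Proof.** Let $p$ maximize $\Phi$ on $\Sigma_\le$. Clearly $p\ne0$. If $p_i=0$, move a small mass $s$ from a positive coordinate to coordinate $i$. The $i$th summand of $\Phi$ gains at least $(1-s)\sqrt{v_is}$. Every other summand is the square root of a polynomial in $s$. It either starts at zero and cannot decrease, or changes by $O(s)$. This contradicts maximality, so $p$ is positive.

Let $\tau=\sum_ip_i$. By (4), (1) and two applications of Cauchy–Schwarz,

$$\sum_i\frac{2p_if_i}{v_i}\,\partial_i\Phi=K-4\tau+2w\sum_i\frac{p_i}{v_i}+U\Phi\ \ge\ K-4\tau+3\tau^2\ \ge\ K-\frac43>0.$$

Some partial derivative is therefore positive, which forces $\tau=1$. Equality of the partial derivatives is the first-order condition on $\Sigma$. $\square$

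The functions $f_j$ need not be convex. The next lemma supplies the consequence of convexity that we need.

**Lemma 9 (Tangent inequality).** *Let $p,n\in\Sigma$ be positive and distinct, and put $H(\cdot)=\sum_jp_jf_j(\cdot)$. Then*

$$H(n)>H(p)+\nabla H(p)\cdot(n-p).$$

**Proof.** Put $u_j=p_j/f_j(p)$, so that $U=\sum_ju_j$. We first claim that $p_if_i(p)\le f_j(p)$ for all $i,j$. This is clear for $i=j$. For $i\ne j$, square both sides and compare the coefficients of $v_i$, of $v_j$, and of each other $v_k$:

$$p_i(1-p_i)^2\le p_i,\qquad p_i^2p_j\le\frac{(1-p_j)^2}{p_j},\qquad p_i^2p_k\le p_k.$$

The claim gives $Up_if_i(p)\le\sum_jp_j=1$, which is equivalent to

$$Up_i^2\le u_i. \tag{5}$$

By (1) and Cauchy–Schwarz,

$$f_j(n)f_j(p)\ge\sum_i\frac{v_i(\mathbf 1\{i=j\}-n_i)(\mathbf 1\{i=j\}-p_i)}{\sqrt{n_ip_i}}.$$

Multiplying by $u_j$ and summing over $j$ gives

$$H(n)\ge\widetilde H(n):=\sum_i\frac{v_i}{\sqrt{p_i}}\Big(\frac{\alpha_i}{\sqrt{n_i}}+\beta_i\sqrt{n_i}\Big),\qquad \alpha_i=u_i(1-p_i),\quad\beta_i=Up_i-u_i.$$

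Equality holds at $n=p$. Hence $H$ and $\widetilde H$ have the same value there and the same derivatives along $\Sigma$, and it suffices to prove the lemma for $\widetilde H$.

With $s=\sqrt{n_i/p_i}$, the function $\alpha_i/\sqrt{n_i}+\beta_i\sqrt{n_i}$ exceeds its tangent at $p_i$ by exactly

$$\frac{(s-1)^2}{2\sqrt{p_i}}\Big(\frac{2\alpha_i}s+\alpha_i-\beta_ip_i\Big).$$

Here $\alpha_i>0$, and $\alpha_i-\beta_ip_i=u_i-Up_i^2\ge0$ by (5). The excess is therefore positive whenever $n_i\ne p_i$. $\square$

## B Proof of Theorem 1

We analyze the run without the cut after $T$ pulls, which can only increase its pseudo-regret. Let $\theta_i=\mu_i/a$, and fix an optimal arm $j^\star$. Draw the $\gamma T$ rewards of each arm for line 1 in advance, and use fresh rewards afterwards.

The noise $\xi$ of arm $i$ satisfies, for $|\lambda|\le1$,

$$\log\mathbb Ee^{\lambda\xi}\le\frac{v_i\lambda^2}2+\frac{|\lambda|^3}{6}\,\mathbb E\big[|\xi|^3e^{|\xi|}\big]\le\frac{v_i\lambda^2}2+C_B|\lambda|^3. \tag{6}$$

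All $o(1)$ terms below are uniform over $\mathcal S(\sigma,B)$ for fixed $\gamma,h$.

**Step 1: The removed arms.** Apply Doob's inequality and (6) with $\lambda=\pm b/(\gamma Tv_{\max})$, which tends to zero. With probability at least $1-2Ke^{-(4-o(1))L}=1-o(\delta)$, the first $\gamma T$ partial sums of every arm's noise lie in $[-b,b]$.

On this event, $j^\star$ is never removed, and an arm that survives sweep $s$ satisfies $s\Delta_i\le4b$. The removed arms therefore contribute regret at most

$$K(4b+1)=\big(8K\sigma_{\max}\sqrt\gamma+o(1)\big)\sqrt{2TL}. \tag{7}$$

If $|A|=1$, there is no other regret.

**Step 2: The total noise.** Define $Z\in\mathbb R^{K+1/h}$ as follows. Its first $K$ coordinates are $\sqrt\gamma\,(m_i^0-\theta_i)/\sigma_i$, where $am_i^0$ is the average of the rewards drawn in advance for arm $i$. Each later coordinate is $\sqrt h\,(y-\theta_i)/\sigma_i$ for the corresponding block of line 3, or zero if that block is not played.

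By (6), each coordinate $Z_k$, conditionally on the preceding rewards, satisfies

$$\log\mathbb Ee^{\lambda Z_k}\le(1+o(1))\frac{\lambda^2}{4L}\qquad\text{uniformly for }|\lambda|\le4L.$$

Indeed, the coefficient of each individual noise variable in $\lambda Z_k$ is $O(\sqrt{L/T})$. Put $\rho=1+\gamma/2$. For a fixed unit vector $u$, iterated conditioning and Chernoff's bound with $\lambda=2\rho L$ give

$$\mathbb P(u\cdot Z>\rho)\le e^{-(\rho^2-o(1))L}=o(\delta).$$

There is a finite set of unit vectors, depending only on $K,\gamma,h$, such that $\|Z\|>1+\gamma$ implies $u\cdot Z>\rho$ for one of them. Hence $\|Z\|\le1+\gamma$ with probability $1-o(\delta)$.

From now on, assume this event, the event of Step 1, and $|A|\ge2$. All sums over arms run over $A$.

**Step 3: The radius remains valid.** For a block on arm $i$, put $\omega=n_i(n_i+h)x^2/(hv_i)$, using the values before the update. Then

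$$n_i(m_i-\theta_i)^2+h(y-\theta_i)^2=(n_i+h)(m_i+x-\theta_i)^2+v_i\omega.$$

At every stage of the run, it follows that

$$\sum_j\frac{n_j(m_j-\theta_j)^2}{v_j}+\sum_{\text{past blocks}}\omega\ \le\ \|Z\|^2\le(1+\gamma)^2. \tag{8}$$

Each update satisfies $(z-\zeta)^2\ge z^2-2z\zeta\ge z^2-\omega$. Since $z$ starts at $1+2\gamma$, we obtain

$$z^2\ge2\gamma+\sum_j\frac{n_j(m_j-\theta_j)^2}{v_j}. \tag{9}$$

Take $h^{1/4}<\sqrt{2\gamma}$. By induction, $z$ stays positive and at least $\sqrt{2\gamma}$, so the loop runs until $\tau=1$. Moreover, (8) and $\sum\zeta\le1+2\gamma\le2$ give

$$\sum_{\text{blocks}}x^2\le\frac{4hv_{\max}}{\gamma^2},\qquad\sum_{\text{blocks}}\zeta^2\le2h^{1/4}. \tag{10}$$

**Step 4: The potential.** Let $\Psi(I)=\gamma\log\sum_je^{I_j/\gamma}$, with $I=m+zf(n)$, and define

$$F(n,m,z)=\tau\Psi(I)-n\cdot I+Qz=\tau\Psi(I)-n\cdot m+z\big(Q-\Phi(n)\big).$$

At the end of the run, the regret from all pulls of surviving arms is $\theta_{j^\star}-n\cdot\theta$, in units of $\sqrt{2TL}$. By (2), (9) and $\Phi\le Q$,

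$$\theta_{j^\star}-n\cdot\theta\le I_{j^\star}-n\cdot m\le F_{\rm end}. \tag{11}$$

At the start of line 3, the values $m_j$ differ by at most $2b/(a\gamma T)=4\sigma_{\max}/\sqrt\gamma$. Also $0\le zf_j\le2\sigma_{\max}/\sqrt\gamma$ and $\Psi(I)\le\max_jI_j+\gamma\log K$. Thus

$$F_{\rm start}\le(1+2\gamma)Q+6K\sigma_{\max}\sqrt\gamma+K\gamma^2\log K. \tag{12}$$

**Step 5: The change in one block.** Put $d_j=\pi_j-n_j$, so that $s_j=d_j/(f_jn_j\pi_j)$. Since $\sum_jd_j=0$, the selected arm $i$ has $s_i\ge0$. Therefore $\pi_i\ge n_i\ge\gamma$, and

$$\sum_j\frac{d_j}{f_j}=\sum_jn_j\pi_js_j\le s_i\sum_jn_j\pi_j\le s_i. \tag{13}$$

Differentiating $F$ and using Lemma 8 gives

$$\frac{\partial F}{\partial m_i}=d_i,\qquad\frac{\partial F}{\partial z}=\sum_j\pi_jf_j+Q-\Phi(n)\ge\pi_if_i.$$

Next, $\Psi(I)-I_i=\gamma\log(\tau/\pi_i)\le\gamma\log(1/\gamma)$. By (3) and (13),

$$\frac{\partial F}{\partial n_i}=\Psi(I)-I_i+\frac{zv_i}2\Big(\sum_j\frac{d_j}{f_j}-\frac{d_i}{f_in_i^2}\Big)\le\gamma\log\frac1\gamma-\frac{zv_id_i^2}{2f_in_i^2\pi_i}.$$

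The linear part of the change in $F$ is therefore at most

$$h\gamma\log\frac1\gamma+\Big[d_ix-\pi_if_i\zeta-\frac{hzv_id_i^2}{2f_in_i^2\pi_i}\Big].$$

The bracket is nonpositive in both cases of the definition of $\zeta$.

- If $\zeta=n_i^2x^2/(2hv_iz)$, the two subtracted terms have product $d_i^2x^2/4$. Their sum is thus at least $|d_ix|$.
- If $\zeta=h^{1/4}$, then $\pi_if_i\zeta\ge\gamma^{3/2}\sigma_{\min}h^{1/4}$. By (10), $|d_ix|\le2\sigma_{\max}\sqrt h/\gamma$, which is smaller once $h$ is small in terms of $\sigma$ and $\gamma$.

**Step 6: Conclusion.** Consider the convex set on which $n_j\ge\gamma$ for $j\in A$, $\tau\le1$, $0\le z\le2$ and $m\in\mathbb R^A$. The second derivatives of $F$ on this set are bounded in terms of $\sigma$ and $\gamma$. To see this, note that $f$ is smooth on the compact range of $n$, that $\tau$ is linear, and that the first two derivatives of $\Psi$ are globally bounded.

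The Taylor remainder in one block is therefore $O(h^2+x^2+\zeta^2)$. There are at most $1/h$ blocks, so (10) gives

$$F_{\rm end}\le F_{\rm start}+\gamma\log(1/\gamma)+C(\sigma,\gamma)h^{1/4}.$$

Combining this with (7), (11) and (12), with probability $1-o(\delta)$,

$$\frac{R_T}{\sqrt{2TL}}\le(1+2\gamma)Q+14K\sigma_{\max}\sqrt\gamma+K\gamma^2\log K+\gamma\log\frac1\gamma+C(\sigma,\gamma)h^{1/4}+o(1).$$

Choose $\gamma$ and then $h$ so that the terms other than $o(1)$ sum to at most $(1+\varepsilon/2)Q$. Neither choice depends on $B$. $\square$

## C Proof of Theorem 2

Let $\rho=(1+\varepsilon)^{1/5}$ and $\ell=\lceil L^{3/4}T^{1/4}\rceil$. Pull every arm $2\ell$ times. This costs regret at most $2K\ell=o(\sqrt{TL})$.

Split the rewards of arm $i$ into $\ell$ pairs $(X,X')$, and let $\hat\sigma_i^2$ be the average of $(X-X')^2/2$. These terms are independent, with mean $v_i$ and sub-exponential norm $O(B^2)$. By Bernstein's inequality, the event

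$$\sigma_i/\rho\le\hat\sigma_i\le\rho\sigma_i\quad\text{for all }i$$

fails with probability at most $2Ke^{-c\ell}$, where $c=c(\sigma,B,\varepsilon)>0$. This is $o(\delta)$ because $\ell/L\to\infty$.

If some $\hat\sigma_i=0$, play arbitrarily. Otherwise, let $\tilde\sigma_i$ be the smallest integer power of $\rho$ that is at least $\rho\hat\sigma_i$. On fresh rewards, run Algorithm 1 for the profile $\tilde\sigma$, with the parameters given by Theorem 1 for accuracy $\rho-1$. Stop after $T$ pulls in total.

On the event above, $\sigma_i\le\tilde\sigma_i\le\rho^3\sigma_i$. The instance then belongs to $\mathcal S(\tilde\sigma,\rho^3B)$, and $\tilde\sigma$ takes one of at most $4^K$ values. Apply Theorem 1 conditionally to each value. With probability $1-o(\delta)$,

$$R_T\le\big(\rho\,Q(\tilde\sigma)+o(1)\big)\sqrt{2TL}\le\big(\rho^4Q(\sigma)+o(1)\big)\sqrt{2TL}.$$

Since $\rho^4<1+\varepsilon$, the theorem follows. $\square$

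## D Proofs of the Lower Bounds

**Proof of Lemma 5.** The set $C=\{n\in\Sigma:G(n,m)\ge r'\}$ is compact. For every $n\in C$ there are $\theta\in\mathbb R^K$ and $\kappa<1$ such that

$$\max_j\theta_j-n\cdot\theta>r,\qquad\sum_i\frac{n_i(\theta_i-m_i)^2}{v_i}<\kappa. \tag{14}$$

If $n$ is positive, choose $j$ with $g_j(n,m)\ge r'$, and let $\theta-m$ be a maximizer in (2) multiplied by a number slightly below one. If $n_j=0$, obtain $\theta$ from $m$ by raising coordinate $j$ sufficiently.

For fixed $(\theta,\kappa)$, the conditions (14) define a relatively open set $O\subseteq\Sigma$. Finitely many such sets cover $C$, so it suffices to prove $\mathbb P_m(\hat n\in O)\to0$ for each of them.

The first condition in (14) and $r$-safety give $\mathbb P_\theta(\hat n\in O)\le e^{-L}$ eventually. The log-likelihood ratio of the whole interaction is

$$\log\frac{d\mathbb P_m}{d\mathbb P_\theta}=L\sum_i\frac{\hat n_i(\theta_i-m_i)^2}{v_i}+W.$$

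Under $\mathbb P_m$, the variable $W$ is a sum of martingale differences with $\mathbb E_mW^2\le2L\max_i(\theta_i-m_i)^2/v_i$. Therefore

$$\mathbb P_m(\hat n\in O)\le\mathbb P_m(W>L^{2/3})+e^{\kappa L+L^{2/3}}\,\mathbb P_\theta(\hat n\in O).$$

The first term tends to zero by Chebyshev's inequality. The second is at most $e^{-(1-\kappa)L+L^{2/3}}$, which also tends to zero. $\square$

**Proof of Lemma 6.** Positivity of $p$ follows from Lemma 8, and $g_j(p,m^\star)=p\cdot f(p)=Q$ by definition. On the boundary of $\Sigma$ we have $G=\infty$. For positive $n\ne p$, use Lemma 9 together with $H(p)=Q$ and $\nabla\Phi(p)=f(p)+\nabla H(p)$:

$$G(n,m^\star)\ge\sum_jp_jg_j(n,m^\star)=(n-p)\cdot f(p)+H(n)>Q+\nabla\Phi(p)\cdot(n-p)=Q.$$

The last equality is the first-order condition in Lemma 8. $\square$

**Proof of Theorem 4.** Fix $p$ and $m^\star$ as in Lemma 6. The quantities $f_j$, $\nabla f_j$ and $U$ are evaluated at $p$ throughout. By (3),

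$$\nabla f_j\cdot x=\frac1{2f_j}\Big(v\cdot x-\frac{v_jx_j}{p_j^2}\Big). \tag{15}$$

**Step 1: Choice of four arms.** We find distinct arms $i,k,l,l'$ with $f_i<f_k$ and $v_l\ne v_{l'}$.

If one of the two given pairs has unequal values of $f$, take it as $\{i,k\}$ and take the other as $\{l,l'\}$. Otherwise, (4) and the equality of the partial derivatives of $\Phi$ force $f_j=2/U$ on all four arms. Since $U=\sum_jp_j/f_j$, some arm has $f_j\le1/U$, and it must lie outside both pairs. Take this arm as $i$, take $k$ from the first pair, and take the second pair as $\{l,l'\}$.

**Step 2: A perturbation that leaves arms $i$ and $k$ unchanged.** Define a vector $\xi$, supported on these four arms, by

$$\xi_i=\frac{p_i^2(f_k-f_i)}{v_i}>0,\qquad\xi_k=\frac{p_k^2(f_i-f_k)}{v_k}<0,\qquad\sum_j\xi_j=0,\qquad v\cdot\xi=f_i+f_k.$$

The last two equations determine $\xi_l$ and $\xi_{l'}$ because $v_l\ne v_{l'}$. By (15), $\nabla f_i\cdot\xi=\nabla f_k\cdot\xi=1$. Set

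$$\eta_j=1-\nabla f_j\cdot\xi,\qquad m^s=m^\star+s\eta.$$

Then $\eta_i=\eta_k=0$.

**Step 3: The perturbation forces a change of allocation.** We claim that for all sufficiently small $s>0$ and all $n\in\Sigma$,

$$G(n,m^s)\le Q\quad\Longrightarrow\quad n_i>p_i\ \text{ and }\ n_k<p_k. \tag{16}$$

On the subspace $\{x:\sum_jx_j=0\}$, define a linear map $D$ by $(Dx)_j=(f+\nabla f_j)\cdot x$. Lemma 8 gives $p\cdot Dx=\nabla\Phi(p)\cdot x=0$.

The map $D$ is injective. If $Dx=0$, the numbers $\nabla f_j\cdot x$ have a common value $\lambda$. After changing the sign of $x$ if necessary, assume $\lambda\le0$. By (15),

$$v_jx_j=p_j^2(v\cdot x-2\lambda f_j).$$

Summing over $j$ gives $(1-\sum_jp_j^2)\,v\cdot x=-2\lambda\sum_jp_j^2f_j\ge0$. Hence $v\cdot x\ge0$, and so every $x_j\ge0$. Since the coordinates sum to zero, $x=0$.

Now take any sequence $s\downarrow0$ and points $n=n(s)$ with $G(n,m^s)\le Q$. Continuity of $G$ and Lemma 6 imply $n\to p$. Write $n=p+s\xi+x$, so that $x\to0$ and $\sum_jx_j=0$. Taylor's theorem gives

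$$g_j(n,m^s)=Q+s\big(\eta_j+(D\xi)_j-p\cdot\eta\big)+(Dx)_j+O(s^2+\|x\|^2).$$

The number $\eta_j+(D\xi)_j=1+f\cdot\xi$ does not depend on $j$. It therefore equals its average under $p$, which is $p\cdot\eta$. The term linear in $s$ vanishes.

Consequently $(Dx)_j\le O(s^2+\|x\|^2)$ for every $j$. Since $p$ is positive and $p\cdot Dx=0$, this gives $\|Dx\|=O(s^2+\|x\|^2)$. Injectivity and $x\to0$ now give $x=O(s^2)$. Thus $n=p+s\xi+O(s^2)$, and (16) follows from $\xi_i>0>\xi_k$.

**Step 4: A positive margin.** Fix $s$ for which (16) holds, and consider the compact sets

$$C_c=\big\{(n,n')\in\Sigma^2:\ G(n,m^\star)\le Q+2c,\ \ G(n',m^s)\le Q+2c\big\}.$$

As $c\downarrow0$, they decrease to $C_0$. By Lemma 6 and (16), $C_0$ lies in the open set $\{n_i'>n_i,\ n_k'<n_k\}$. By compactness, $C_c$ lies in this open set for some $c>0$ depending only on $\sigma$.

**Step 5: Conclusion.** Suppose that $(Q+c)$-safe index policies exist along a subsequence. Run each policy under both $\mathbb P_{m^\star}$ and $\mathbb P_{m^s}$, obtaining counts $N$ and $N'$. Arms $i$ and $k$ have the same distributions in the two instances. We may therefore couple the runs so that these arms have the same reward sequences and private seeds.

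By Lemma 5 with $r'=Q+2c$, and by Step 4, with probability tending to one,

$$N_i'>N_i\quad\text{and}\quad N_k'<N_k. \tag{17}$$

Whenever an index policy pulls $i$ or $k$, it pulls the one with the larger index, with ties broken in the fixed order. Given the shared rewards and seeds, this choice depends only on the current counts of these two arms. In both runs, the pair of counts therefore moves along the same coordinatewise nondecreasing lattice path. Any two points of such a path are comparable coordinatewise, so (17) is impossible. $\square$
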